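\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Kernel Ridge Regression over H\"older Classes:\\
A Short Proof of the Pointwise and Uniform Rates}
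\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hou and Li that kernel ridge
regression with a localized wavelet kernel is minimax optimal over
H\"older--Zygmund balls, in pointwise and uniform loss, for the target and
its derivatives. Both the high-probability bounds and the risk bounds are
obtained with no additional hypothesis. We sort the wavelet basis into
spatial cells and test the empirical normal equation against a slowly
reweighted copy of the error. This gives one inequality that covers both
losses and every derivative order. The proof needs no population solution,
no Wiener lemma and no operator concentration. Similar energy estimates
recover the Sobolev-risk theorem of Hou and Li, and their Gaussian-kernel
theorem with a smaller logarithmic factor.
\end{abstract}

\section{Introduction}

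\subsection{Motivation}
Kernel ridge regression (KRR) minimizes a global quadratic objective, while
H\"older smoothness and pointwise loss are local notions. To obtain sharp
local rates, one must show that the fit near a point is governed by the
data near that point. Hou and Li~\cite{HL} prove such rates for a kernel
that is diagonal in a wavelet basis, assuming only upper and lower bounds
on the design density. They also show that the corresponding population
bias bound can fail for a kernel with an equivalent RKHS norm.

Their proof fills three appendices~\cite[Appendices C--E]{HL}. It bounds the
population smoother on $L^\infty$ by a Schur complement and Sun's Wiener
lemma~\cite{Sun}, and deduces the bias by real interpolation. It then
passes to the sample through a half-resolvent factorization, a weighted
operator Bernstein inequality over a net of centers, and a Hilbert-space
Bernstein inequality. Derivatives and expected risks each take a further
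argument. The purpose of this paper is to reach the same conclusions
directly from the empirical normal equation.

\subsection{Contributions}
Let the target have smoothness $s$ on $[0,1]^d$, and let $m<s$ be the order
of the derivative to be estimated.
\begin{itemize}
\item Our main contribution is an elementary proof of the localized-kernel
theorem, in both of its forms~\cite[Theorems 6.1 and 6.2]{HL}. The whole
argument is Appendix~\ref{app:main}. Besides the wavelet hypotheses, it
uses Sobolev extension, the binomial Chernoff bound and an exponential
moment of a scalar sub-Gaussian variable. The $L^\infty$ bound for the
population smoother~\cite[Theorem E.2]{HL} becomes a by-product.
\item Without the weights, the same lemmas give the optimal $H^r$ risk for
all Sobolev-equivalent kernels~\cite[Theorem 3.1]{HL} in a few lines.
\item For the Gaussian kernel, we recast the argument
for~\cite[Theorem 7.1]{HL} as a weighted energy estimate. This shortens it
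and lowers the exponent of $\log n$ in the squared risk from $7d/2+4m$ to
$\max\{2d,3d/2+1\}+3m$.
\end{itemize}
The counterexamples in~\cite[Section 5]{HL} are independent of these upper
bounds, and we do not revisit them.

\subsection{Related Works}
\paragraph{Rates for kernel estimators.}
The minimax rates go back to Stone~\cite{Stone80,Stone82}. Sobolev-norm
bounds for KRR are developed in~\cite{FS,ZLL}, and pointwise, uniform or
derivative bounds under other hypotheses in~\cite{YBP,LiuLi,TuoZou}.
Gaussian kernels are treated in~\cite{HS,DL}. Peng~\cite{Peng} studies
sup-norm errors of least squares estimators, including KRR, by local
perturbations. The closest work is~\cite{HL}. The theorems below are due to
its authors, apart from the smaller Gaussian exponent, and none of its
results is used in our proofs.

\paragraph{Stability of least squares projections.}
Huang~\cite{Huang} controls the bias of spline regression through
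$L^\infty$ stability of the empirical projection, a type of estimate that
goes back to Douglas, Dupont and Wahlbin~\cite{DDW}. Chen and
Christensen~\cite{CC} prove the analogue for wavelet sieves. We follow
Huang in arguing conditionally on a well-spread design.
Lemma~\ref{lem:design} is a sampling inequality of the kind used by
Utreras~\cite{Utreras} for smoothing splines.

\paragraph{Localization by weights.}
Coercivity survives conjugation by a slowly varying weight. This is the
method of Combes and Thomas~\cite{CT} and Agmon~\cite{Agmon}; for matrices
with polynomial decay see~\cite{Jaffard,Sun,Tessera}. Hou and Li also use
polynomial weights, as multiplication operators around a half-resolvent,
to control the design fluctuation. Our weights act on groups of wavelet
coefficients. This lets us apply them to the empirical form itself and
treat bias and noise together.

\section{Problem formulation}
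Put $\Omega=[0,1]^d$, fix $s,F>0$, and let $\nu=2s+d$. The data are $n$
i.i.d.\ pairs with $Y_i=f^\ast(X_i)+\epsilon_i$ and
$\norm{f^\ast}_{B^s_{\infty,\infty}(\Omega)}\le F$. Function spaces on
$\Omega$ are defined by restriction from $\RR^d$, and $s$ may be an integer.

\begin{assumption}[Design and noise]\label{ass:model}
The $X_i$ have a density $p$ on $\Omega$ with $0<p_-\le p\le p_+<\infty$
almost everywhere. Moreover $\EE[\epsilon_i\mid X_i]=0$ and
$\EE[e^{t\epsilon_i}\mid X_i]\le e^{\sigma^2t^2/2}$ for all real $t$, where
$\sigma>0$.
\end{assumption}

Let $\mathcal P$ be the class of laws satisfying these conditions. We write
$X=(X_1,\dots,X_n)$, $\mu_n$ for the empirical measure of the design, and
$\ip uv_n=n^{-1}\sum_iu(X_i)v(X_i)$. The same notation is used for vectors
in $\RR^n$. An inner product without subscript is that of Lebesgue $L^2$.
For an RKHS $\HH$, the estimator is
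\begin{equation}\label{eq:krr}
 \widehat f_\lambda
 =\argmin_{f\in\HH}\bigl\{\norm{Y-f}_n^2+\lambda\norm f_\HH^2\bigr\}.
\end{equation}
Throughout, $\alpha$ is a multi-index of order $m=|\alpha|<s$. The
constants $c,C>0$ may change from line to line. They never depend on $n$,
$\lambda$, the confidence level, the evaluation point or the law in
$\mathcal P$. As in~\cite{HL}, the task is to prove upper bounds, since the
matching lower bounds are classical~\cite{Stone80,Stone82,GN}.

\section{Optimal rates under Sobolev loss}
For integrated losses, it is enough to know the RKHS norm up to equivalence.

\begin{theorem}[Sobolev risk; {\cite[Theorem 3.1]{HL}}]\label{thm:sobolev}
Let $\HH=H^{\nu/2}(\Omega)$ with an equivalent Hilbert norm, let $0\le r<s$,
and let $\lambda\asymp n^{-1}$. Then
\[
 \sup_{\mathcal P}\EE\norm{\widehat f_\lambda-f^\ast}_{H^r}^2
 \le Cn^{-2(s-r)/(2s+d)}.
\]
\end{theorem}

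Appendix~\ref{app:sobolev} derives this from the lemmas for the main theorem.

\section{The wavelet system and its kernel}
Let $\{\psi_{j,k}:j\ge0,\ k\in\Lambda_j\}$ be a real orthonormal basis of
$L^2(\Omega)$, with the coarse scaling functions included in level $0$. Let
$P_j$ be the projection onto level $j$, and $E_j=P_0+\dots+P_j$. Fix a
constant $C_\Psi$. Call a finite family of continuous functions
\emph{$j$-local} if its members are bounded by $C_\Psi2^{jd/2}$, their
supports have diameter at most $C_\Psi2^{-j}$, and each point lies in at
most $C_\Psi$ of these supports.

\begin{assumption}[Wavelet system]\label{ass:wavelet}
For each $j\ge0$, the family $\{\psi_{j,k}\}_k$ is $j$-local, and the range
of $E_j$ has a $j$-local orthonormal basis $\{\phi_{j,k}\}_k$. In addition,
\[
 \norm{P_jf}_\infty\le C2^{-js}\norm f_{B^s_{\infty,\infty}},
 \qquad
 \norm f_{H^r}^2\asymp\sum_{j\ge0}2^{2rj}\norm{P_jf}_2^2
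 \quad(0\le r\le\nu/2).
\]
\end{assumption}

All of this is contained in~\cite[Assumptions 4.1 and E.1]{HL}; our
$\phi_{j,k}$ are the scaling functions of level $j+1$ there. Boundary
wavelets of Cohen, Daubechies and Vial of high enough order
qualify~\cite{CDV,GN}. For $c_K>0$, the localized kernel and the inner
product of its RKHS $\HH=H^{\nu/2}(\Omega)$ are
\begin{equation}\label{eq:kernel}
 K_\nu(x,y)=c_K\sum_{j,k}2^{-\nu j}\psi_{j,k}(x)\psi_{j,k}(y),
 \qquad
 \ip uv_\HH=c_K^{-1}\sum_{j}2^{\nu j}\ip{P_ju}{v}.
\end{equation}
With $c_p=\max\{1,p_+\}$ and $0<\lambda\le c_Kc_p$, define the bandwidth
$h=(\lambda/(c_Kc_p))^{1/\nu}\in(0,1]$. Then
\begin{equation}\label{eq:penalty}
 \lambda\ip uv_\HH=c_p\sum_{j\ge0}(h2^j)^\nu\ip{P_ju}{v}.
\end{equation}

\section{Pointwise and uniform derivative loss for the localized kernel}
The main theorem has a high-probability form and a risk form. In both,
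Assumptions~\ref{ass:model} and~\ref{ass:wavelet} are in force, the kernel
is~\eqref{eq:kernel}, and $x_0$ is any fixed point of the closed cube.

\begin{theorem}[High-probability bounds; {\cite[Theorem 6.1]{HL}}]
\label{thm:prob}
There are constants $C_0,C$ with the following property. Let
$0<\lambda\le c_Kc_p$ be deterministic, let $t\ge1$, and suppose
$nh^d\ge C_0\{t+\log(e/h)\}$. Outside an event of probability at most
$Ce^{-t}$,
\begin{align*}
 |D^\alpha(\widehat f_\lambda-f^\ast)(x_0)|
 &\le C\Bigl\{Fh^{s-m}+\sigma\sqrt{\frac{t}{nh^{d+2m}}}\Bigr\},\\
 \norm{D^\alpha(\widehat f_\lambda-f^\ast)}_\infty
 &\le C\Bigl\{Fh^{s-m}+\sigma\sqrt{\frac{t+\log(e/h)}{nh^{d+2m}}}\Bigr\}.
\end{align*}
\end{theorem}

\begin{theorem}[Minimax rates; {\cite[Theorem 6.2]{HL}}]\label{thm:risk}
Fix any $a>0$. For all sufficiently large $n$,
\begin{align*}
 \sup_{\mathcal P}\EE|D^\alpha(\widehat f_\lambda-f^\ast)(x_0)|^2
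 &\le Cn^{-2(s-m)/(2s+d)}
 &&\text{if }\lambda=\frac an,\\
 \sup_{\mathcal P}\EE\norm{D^\alpha(\widehat f_\lambda-f^\ast)}_\infty^2
 &\le C\Bigl(\frac{\log n}{n}\Bigr)^{2(s-m)/(2s+d)}
 &&\text{if }\lambda=\frac{a\log n}{n}.
\end{align*}
\end{theorem}

The proof, in Appendix~\ref{app:main}, splits $\HH$ into subspaces attached
to cells of side about $h$. If every small cube holds a fair share of the
design, the quadratic form of~\eqref{eq:krr} is coercive. It couples two
subspaces that are $D$ cells apart with strength $O(D^{-d-\nu})$. A
weighted test function then bounds the squared error at a point by an
average of squared cell residuals. Jensen's inequality controls one such
average, and taking the maximum over cells costs the factor $\log(e/h)$.

\section{Uniform derivative loss for the Gaussian kernel}
Now let $\widehat f^G$ be the estimator~\eqref{eq:krr} for the kernel
$e^{-|x-y|^2/h^2}$, with $h=n^{-1/(2s+d)}$ and $\lambda=n^{-b}$ for a fixed
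$b\ge1$.

\begin{theorem}[Gaussian risk]\label{thm:gauss}
Put $L=\log(en)$. For all sufficiently large $n$,
\[
 \sup_{\mathcal P}\EE\norm{D^\alpha(\widehat f^G-f^\ast)}_{L^\infty(\Omega)}^2
 \le Cn^{-2(s-m)/(2s+d)}L^{3m}\bigl\{F^2L^{2d}+\sigma^2L^{3d/2+1}\bigr\}.
\]
\end{theorem}

This implies~\cite[Theorem 7.1]{HL}, where the logarithmic factor in the
squared risk is $L^{7d/2+4m}$. We do not claim that the new exponent is
sharp. The proof is in Appendix~\ref{app:gauss}.

\appendix
\numberwithin{equation}{section}

\section{Proofs for the localized kernel}\label{app:main}
We use three textbook facts.
\begin{enumerate}[label=(F\arabic*)]
\item There is a linear extension operator from $\Omega$ to $\RR^d$ that is
bounded on both $L^2$ and $H^{\nu/2}$ (\cite[Chapter VI]{Stein} and
interpolation).
\item A binomial variable with mean $M$ lies outside $[M/2,2M]$ with
probability at most $2e^{-M/8}$.
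\item If $G$ has variance proxy $\tau>0$, meaning
$\EE e^{tG}\le e^{\tau t^2/2}$ for all $t$, then
$\EE e^{G^2/(4\tau)}\le\sqrt2$. To see this, average the hypothesis over
$t\sim N(0,1/(2\tau))$.
\end{enumerate}
The estimator satisfies the normal equation
\begin{equation}\label{eq:normal}
 B(\widehat f_\lambda,v)=\ip Yv_n\quad(v\in\HH),
 \qquad\text{where } B(u,v):=\ip uv_n+\lambda\ip uv_\HH.
\end{equation}
In Sections~\ref{sec:cells} and~\ref{sec:design}, the only property of the
penalty that we use is
$\lambda\norm v_\HH^2\asymp h^\nu\norm v_{H^{\nu/2}}^2$.

\subsection{Cells and approximation}\label{sec:cells}

\begin{lemma}[Scaled Sobolev inequality]\label{lem:sobolev}
Let $0<\ell\le1$, $|\beta|<s$ and $\gamma=\min\{s,1\}/2$. If
$\norm v_2^2+\ell^\nu\norm v_{H^{\nu/2}}^2\le1$, then $D^\beta v$ is
continuous and
\[
 \norm{D^\beta v}_\infty\le C\ell^{-d/2-|\beta|},
 \qquad
 |v(x)-v(y)|\le C\ell^{-d/2-\gamma}|x-y|^\gamma .
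\]
\end{lemma}
\begin{proof}
Extend $v$ by (F1), so that
$\int(1+|\ell\omega|^\nu)|\widehat v(\omega)|^2\dd\omega\le C$. For
$0\le a<s$, Cauchy--Schwarz gives
\[
 \int|\omega|^a|\widehat v(\omega)|\dd\omega
 \le C\Bigl(\int\frac{|\omega|^{2a}\dd\omega}{1+|\ell\omega|^\nu}\Bigr)^{1/2}
 \le C\ell^{-d/2-a}.
\]
Apply Fourier inversion with $a=|\beta|$ and with $a=\gamma$, using
$|e^{i\omega\cdot x}-e^{i\omega\cdot y}|\le2|\omega|^\gamma|x-y|^\gamma$.
\end{proof}

Choose $J\ge0$ with $1\le h2^J<2$, and give $\HH$ the Hilbert norm
\begin{equation}\label{eq:hnorm}
 \norm v_h^2:=\norm{E_Jv}_2^2+\sum_{j>J}(h2^j)^\nu\norm{P_jv}_2^2
 \asymp\norm v_2^2+h^\nu\norm v_{H^{\nu/2}}^2
 \asymp\norm v_2^2+\lambda\norm v_\HH^2 .
\end{equation}
The functions $\phi_{J,k}$ and $\psi_{j,k}$, $j>J$, form an orthogonal basis
for this norm. All their supports have diameter at most $C_\Psi2^{-J}$.

Partition $\Omega$ into cubes $Q_z$ of side $2^{-J}$ and lower corner
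$2^{-J}z$, where $z\in Z=\{0,\dots,2^J-1\}^d$. We call them cells. Assign
each basis function to one cell that meets its support, and let $\HH_z$ be
the closed span of the functions assigned to $Q_z$. Every $v\in\HH$ then
decomposes as
\[
 v=\sum_{z\in Z}v_z,\qquad v_z\in\HH_z,\qquad
 \norm v_h^2=\sum_{z\in Z}\norm{v_z}_h^2 .
\]
Let $Q_z^\ast$ be the set of points of $\Omega$ within distance
$C_\Psi2^{-J}$ of $Q_z$. It is covered by at most $C$ cells, and
Lemma~\ref{lem:sobolev} with $\ell=h$ gives
\begin{equation}\label{eq:envelope}
 |v|\le Ch^{-d/2}\norm v_h\,\one_{Q_z^\ast}\qquad(v\in\HH_z).
\end{equation}
With $r_0=\sqrt d+2C_\Psi$ we have
$\dist(Q_z^\ast,Q_{z'}^\ast)\ge2^{-J}(|z-z'|-r_0)$. Hence, for all $v\in\HH$,
\begin{equation}\label{eq:local}
 v=v_z^\ast:=\sum_{|z'-z|\le r_0}v_{z'}\ \text{ on }Q_z,
 \qquad
 \sum_z\norm{v_z^\ast}_h^2\le C\norm v_h^2 .
\end{equation}

We compare the estimator with $g=E_Jf^\ast$. The coefficients of the target
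satisfy
$|\ip{f^\ast}{\psi_{j,k}}|\le\norm{P_jf^\ast}_\infty\norm{\psi_{j,k}}_1
\le CF2^{-j(s+d/2)}$. Lemma~\ref{lem:sobolev} with $\ell=2^{-j}$ gives
$\norm{D^\beta\psi_{j,k}}_\infty\le C2^{j(d/2+|\beta|)}$ for $|\beta|\le m$.
By bounded overlap,
$\norm{D^\beta P_jf^\ast}_\infty\le CF2^{-j(s-|\beta|)}$. Thus
$\sum_jP_jf^\ast$ converges in $C^m(\Omega)$, and
\begin{equation}\label{eq:approx}
 \norm{D^\beta f^\ast}_\infty\le CF,\qquad
 \norm{D^\beta(f^\ast-g)}_\infty\le CFh^{s-|\beta|}\qquad(|\beta|\le m).
\end{equation}
Subtracting $B(g,v)$ from~\eqref{eq:normal} gives the error equation
\begin{equation}\label{eq:error}
 B(\widehat f_\lambda-g,v)
 =\ip\epsilon v_n+\ip{f^\ast-g}{v}_n-\lambda\ip gv_\HH\qquad(v\in\HH).
\end{equation}

\subsection{Design and noise}\label{sec:design}
Split each cell into $N^d$ equal subcubes, where the constant $N$ is fixed
in the next lemma. Let $\Ev$ be the event that every subcube $Q$ satisfies
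\begin{equation}\label{eq:counts}
 \tfrac12p_-|Q|\le\mu_n(Q)\le2p_+|Q| .
\end{equation}
On $\Ev$ we have $\mu_n(Q_z^\ast)\le Ch^d$. By (F2) and a union bound,
\begin{equation}\label{eq:bad}
 \PP(\Ev^c)\le Ch^{-d}e^{-cnh^d}.
\end{equation}

\begin{lemma}[Coercivity]\label{lem:design}
If $N$ is a sufficiently large constant, then on $\Ev$
\[
 c\norm v_h^2\le B(v,v)\le C\norm v_h^2\qquad(v\in\HH).
\]
\end{lemma}
\begin{proof}
The constants in this proof do not depend on $N$. Let $\bar v$ be the step
function that agrees with $v$ at the center of each subcube.
By~\eqref{eq:counts}, $\norm{\bar v}_n\asymp\norm{\bar v}_2$.
Lemma~\ref{lem:sobolev}, applied to $v_z^\ast$, gives
$|v-\bar v|\le CN^{-\gamma}h^{-d/2}\norm{v_z^\ast}_h$ on $Q_z$. Both $|Q_z|$
and $\mu_n(Q_z)$ are at most $Ch^d$, so~\eqref{eq:local} yields
\[
 \norm{v-\bar v}_2+\norm{v-\bar v}_n\le CN^{-\gamma}\norm v_h .
\]
It follows that $\norm v_n\le C\norm v_h$, which gives the upper bound. It
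also follows that $\norm v_2\le C\norm v_n+CN^{-\gamma}\norm v_h$. Hence
$\norm v_h^2\le CB(v,v)+CN^{-2\gamma}\norm v_h^2$ by~\eqref{eq:hnorm}.
Choose $N$ so that the last coefficient is at most $1/2$.
\end{proof}

The noise seen by a cell is measured by
$\xi_z:=\sup\{\ip\epsilon v_n:v\in\HH_z,\ \norm v_h\le1\}$.

\begin{lemma}[Noise in one cell]\label{lem:noise}
There is a constant $C_1$ such that, with $\tau=C_1\sigma^2/n$, we have
$\EE[e^{\xi_z^2/(4\tau)}\mid X]\le\sqrt2$ on $\Ev$ for every $z$.
\end{lemma}
\begin{proof}
Let $(e_k)$ be an orthonormal basis of $(\HH_z,\norm\cdot_h)$. Then
$\xi_z^2=\sum_kG_k^2$ with $G_k=\ip\epsilon{e_k}_n$. Given $X$, the variable
$G_k$ has variance proxy $\tau_k=\sigma^2\norm{e_k}_n^2/n$. The sum
$\sum_ke_k(x)^2$ is the squared norm of evaluation at $x$ on $\HH_z$, so it
is at most $Ch^{-d}\one_{Q_z^\ast}(x)$ by~\eqref{eq:envelope}. Integrating
against $\mu_n$ gives $\tau':=\sum_k\tau_k\le C_1\sigma^2/n=\tau$. Discard
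the indices with $\tau_k=0$, for which $G_k=0$; if none remain, then
$\xi_z=0$. Otherwise convexity gives
\[
 e^{\xi_z^2/(4\tau)}\le e^{\xi_z^2/(4\tau')}
 \le\sum_k\frac{\tau_k}{\tau'}\,e^{G_k^2/(4\tau_k)},
\]
and (F3) finishes the proof.
\end{proof}

\subsection{The weighted energy estimate}
We now use the exact form~\eqref{eq:penalty} of the penalty.

\begin{lemma}[Coupling of cells]\label{lem:decay}
On $\Ev$, for $u\in\HH_z$ and $v\in\HH_{z'}$,
\[
 |B(u,v)|\le C(1+|z-z'|)^{-d-\nu}\norm u_h\norm v_h .
\]
\end{lemma}
\begin{proof}
Put $D=|z-z'|$. If $D\le2r_0$, use Cauchy--Schwarz and
Lemma~\ref{lem:design}. Otherwise the supports of $u$ and $v$ are at least
$2^{-J}D/2$ apart, so $\ip uv_n=0$. The integral kernel of $P_j$ is bounded
by $C2^{jd}$ and vanishes when its arguments are more than $C_\Psi2^{-j}$
apart. Therefore $\ip{P_ju}v=0$ unless $h2^j\le C/D$, and
by~\eqref{eq:envelope}
\[
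 |\ip{P_ju}v|\le C2^{jd}\norm u_1\norm v_1\le C(h2^j)^d\norm u_h\norm v_h .
\]
Insert this in~\eqref{eq:penalty} and use
$\sum_{h2^j\le C/D}(h2^j)^{d+\nu}\le CD^{-d-\nu}$.
\end{proof}

\begin{proposition}[Local bound by residuals]\label{prop:energy}
For $u\in\HH$ put $\rho_z=\sup\{B(u,v):v\in\HH_z,\ \norm v_h\le1\}$. On
$\Ev$, for every $y\in Z$,
\[
 \sup_{Q_y}|D^\alpha u|^2
 \le Ch^{-d-2m}\sum_{z\in Z}(1+|z-y|)^{-2d}\rho_z^2 .
\]
\end{proposition}
\begin{proof}
For $0<\theta\le1$, define
\[
 w_z=(1+\theta|z-y|)^{-d},\qquad Wu=\sum_zw_zu_z,\qquad
 a_z=w_z\norm{u_z}_h .
\]
By the triangle inequality, $w_{z'}/w_z$ and its reciprocal are both at
most $(1+\theta|z-z'|)^d$. Thus
\[
 |1-w_{z'}/w_z|\le(1+\theta|z-z'|)^d-1\le\theta(1+|z-z'|)^d .
\]
Combining this with Lemma~\ref{lem:decay}, we find
\begin{align*}
 B(Wu,Wu)-B(u,W^2u)
 &=\sum_{z,z'}\Bigl(1-\frac{w_{z'}}{w_z}\Bigr)B(w_zu_z,w_{z'}u_{z'})\\
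 &\le C\theta\sum_{z,z'}(1+|z-z'|)^{-\nu}a_za_{z'}
 \le C\theta\sum_za_z^2 .
\end{align*}
The last step uses $2a_za_{z'}\le a_z^2+a_{z'}^2$ and $\nu>d$. Also
$B(u,W^2u)=\sum_zw_z^2B(u,u_z)\le\sum_zw_z\rho_za_z$. By
Lemma~\ref{lem:design},
\[
 c\sum_za_z^2\le B(Wu,Wu)\le\sum_zw_z\rho_za_z+C\theta\sum_za_z^2 .
\]
Fix $\theta$ with $C\theta\le c/2$. Cauchy--Schwarz now gives
$\sum_za_z^2\le C\sum_zw_z^2\rho_z^2$. For this fixed $\theta$ we have
$w_z\asymp(1+|z-y|)^{-d}$, and in particular
$\norm{u_y^\ast}_h^2\le C\sum_za_z^2$. Since $u=u_y^\ast$ on $Q_y$,
Lemma~\ref{lem:sobolev} with $\ell=h$ completes the proof.
\end{proof}

\subsection{Probability and risk bounds}
Work on $\Ev$ and take $u=\widehat f_\lambda-g$. By~\eqref{eq:penalty},
\[
 |\lambda\ip gv_\HH|
 \le c_p\sum_{j\le J}(h2^j)^\nu\norm{P_jf^\ast}_\infty\norm v_1
 \le CFh^s\norm v_1 .
\]
If $v\in\HH_z$ and $\norm v_h\le1$, then~\eqref{eq:envelope} bounds both
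$\norm v_1$ and $\int|v|\dd\mu_n$ by $Ch^{d/2}$. So~\eqref{eq:error}
and~\eqref{eq:approx} give
\[
 \rho_z\le\xi_z+CFh^{s+d/2}.
\]
The weights $(1+|z-y|)^{-2d}$ have sum between $1$ and $C$. Let $T_y$ be the
average of the variables $\xi_z^2/(4\tau)$ with these weights, normalized
to sum to one. Proposition~\ref{prop:energy} and~\eqref{eq:approx} give, on
$\Ev$ and for all $y\in Z$ at once,
\begin{equation}\label{eq:master}
 \sup_{Q_y}|D^\alpha(\widehat f_\lambda-f^\ast)|^2
 \le C\Bigl\{F^2h^{2(s-m)}+\frac{\sigma^2}{nh^{d+2m}}\,T_y\Bigr\}.
\end{equation}
Put $T_\ast=\max_yT_y$, a maximum over $2^{Jd}\le(e/h)^d$ cells. By
Lemma~\ref{lem:noise} and convexity, on $\Ev$,
\begin{equation}\label{eq:expmoment}
 \EE[e^{T_y}\mid X]\le\sqrt2,\qquad
 \EE[e^{T_\ast}\mid X]\le\sqrt2\,(e/h)^d .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
If $C_0$ is large enough, \eqref{eq:bad} gives $\PP(\Ev^c)\le Ce^{-t}$. Let
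$Q_y$ contain $x_0$. On $\Ev$, Markov's inequality and~\eqref{eq:expmoment}
show that $T_y\le t$ and $T_\ast\le t+d\log(e/h)$ with conditional
probability at least $1-2\sqrt2e^{-t}$. Substitute these bounds
in~\eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
On $\Ev$, Jensen's inequality and~\eqref{eq:expmoment} give
$\EE[T_y\mid X]\le1$ and $\EE[T_\ast\mid X]\le C\log(e/h)$.
By~\eqref{eq:master}, the contributions of $\Ev$ to the two risks are at
most
\[
 Ch^{-2m}\Bigl\{F^2h^{2s}+\frac{\sigma^2}{nh^d}\Bigr\}
 \qquad\text{and}\qquad
 Ch^{-2m}\Bigl\{F^2h^{2s}+\frac{\sigma^2\log(e/h)}{nh^d}\Bigr\}.
\]
These have the stated orders when $h^\nu\asymp1/n$ and
$h^\nu\asymp(\log n)/n$, respectively. For any design, using $f=0$ as a
competitor in~\eqref{eq:krr} shows that
\begin{equation}\label{eq:crude}
 \EE[\norm{\widehat f_\lambda}_\HH^2\mid X]
 \le\lambda^{-1}\EE[\norm Y_n^2\mid X]\le C\lambda^{-1}(F^2+\sigma^2).
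\end{equation}
Since $\norm{D^\alpha v}_\infty\le C\norm v_\HH$ and
$\norm{D^\alpha f^\ast}_\infty\le CF$, the event $\Ev^c$ contributes at most
$C\lambda^{-1}(F^2+\sigma^2)\PP(\Ev^c)$. In both cases
$nh^d\ge cn^{2s/\nu}$, so by~\eqref{eq:bad} this decays faster than any
power of $n$.
\end{proof}

\begin{remark}[The population smoother]
The design law itself satisfies~\eqref{eq:counts}, so
Proposition~\ref{prop:energy} also holds for
$B(u,v)=\int uvp+\lambda\ip uv_\HH$. The population ridge solution $u$ for a
bounded target $f$ satisfies $B(u,v)=\int fvp$. Hence
$\rho_z\le Ch^{d/2}\norm f_\infty$, and the case $m=0$ gives
$\norm u_\infty\le C\norm f_\infty$. For $\lambda>c_Kc_p$, this bound follows
from $\lambda\norm u_\HH^2\le\norm f_\infty^2$. We have thus
recovered~\cite[Theorem E.2]{HL}.
\end{remark}

\section{Proof of the Sobolev bound}\label{app:sobolev}

\begin{proof}[Proof of Theorem~\ref{thm:sobolev}]
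Take any wavelet system satisfying Assumption~\ref{ass:wavelet}, and put
$h=n^{-1/\nu}$. Then
$\lambda\norm v_\HH^2\asymp h^\nu\norm v_{H^{\nu/2}}^2$, so
Sections~\ref{sec:cells} and~\ref{sec:design} apply. We have
$\lambda\norm g_\HH^2\le CF^2h^\nu\sum_{j\le J}2^{jd}\le CF^2h^{2s}$. Take
$v=u:=\widehat f_\lambda-g$ in~\eqref{eq:error}. On $\Ev$,
Lemma~\ref{lem:design} and~\eqref{eq:approx} give
\[
 c\norm u_h^2\le\sum_z\xi_z\norm{u_z}_h+CFh^s\norm u_h .
\]
Thus $\norm u_h^2\le C(\sum_z\xi_z^2+F^2h^{2s})$, and by
Lemma~\ref{lem:noise},
\[
 \EE[\norm u_h^2\one_\Ev]
 \le C\Bigl\{\frac{\sigma^2}{nh^d}+F^2h^{2s}\Bigr\}\le Ch^{2s}.
\]
The wavelet description of $H^r$ gives $\norm u_{H^r}\le Ch^{-r}\norm u_h$
and
$\norm{f^\ast-g}_{H^r}^2\le CF^2\sum_{j>J}2^{-2j(s-r)}\le CF^2h^{2(s-r)}$.
So $\Ev$ contributes at most $Ch^{2(s-r)}$ to the risk.
By~\eqref{eq:crude} and~\eqref{eq:bad}, its complement contributes at most
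$Cn\PP(\Ev^c)\le C/n\le Ch^{2(s-r)}$.
\end{proof}

\section{Proof of the Gaussian bound}\label{app:gauss}
Two ideas here come from~\cite[Appendix F]{HL}: Taylor approximation
combined with Markov's polynomial inequality, and exponential conjugation
with a frequency cutoff. We apply the first on larger cubes and the second
in feature space. Matrix concentration and localized approximants are then
unnecessary.

Put $\ell=h\sqrt L$ and $\delta=hL^{-3/2}$, with $n$ so large that
$\ell\le1$. Let
\[
 \Phi(z)=\Bigl(\frac4{\pi h^2}\Bigr)^{d/4}e^{-2|z|^2/h^2},\qquad
 \widehat\Phi(\omega)=(\pi h^2)^{d/4}e^{-h^2|\omega|^2/8},\qquad
 S\varphi=\Phi*\varphi .
\]
Since $\Phi*\Phi(z)=e^{-|z|^2/h^2}$, the translates of $\Phi$ are a feature
map for the kernel. Thus $\widehat f^G=S\varphi_Y$, where
$B(\varphi_Y,\chi)=\ip Y{S\chi}_n$ for all $\chi\in L^2(\RR^d)$. In this
appendix
\[
 B(\varphi,\chi):=\ip{S\varphi}{S\chi}_n+\lambda\ip\varphi\chi,
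 \qquad \norm\varphi_B^2:=B(\varphi,\varphi).
\]
Partition $\Omega$ into equal cubes of side between $c_1\delta/2$ and
$c_1\delta$, and let $\Ev$ be the event that all of them
satisfy~\eqref{eq:counts}. By (F2),
$\PP(\Ev^c)\le C\delta^{-d}e^{-cn\delta^d}$, which decays faster than any
power of $n$. On $\Ev$, every cube of side $\ell$ has empirical mass at most
$C\ell^d$.

\subsection{Evaluation and localization}

\begin{lemma}[Evaluation]\label{lem:geval}
If $c_1\le1$ is a sufficiently small constant, then on $\Ev$
\[
 \sup_\Omega|D^\beta S\varphi|\le C\delta^{-d/2-|\beta|}\norm\varphi_B
 \qquad(\varphi\in L^2(\RR^d),\ |\beta|\le m+1).
\]
\end{lemma}
\begin{proof}
Let $f=S\varphi$, $A=\sup_\Omega|f|$, and
$M=\lceil L\max\{2e^3d,b,m+2\}\rceil$. For a unit vector $v$ we have
$\norm{\partial_v^M\Phi}_2^2=(2M)!/(M!\,h^{2M})$, so
$|\partial_v^Mf|\le(2M/h^2)^{M/2}\norm\varphi_2$. Given $x\in\Omega$, take an
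axis-parallel cube of side $\ell$ in $\Omega$ that contains $x$. On it, $f$
differs from its Taylor polynomial of degree $M-1$ at $x$ by at most
\[
 \frac{(2MdL)^{M/2}}{M!}\norm\varphi_2
 \le\Bigl(\frac{2e^2dL}{M}\Bigr)^{M/2}\norm\varphi_2
 \le e^{-M/2}\norm\varphi_2\le\sqrt\lambda\norm\varphi_2 .
\]
Markov's inequality states that $\sup_I|P'|\le2M^2|I|^{-1}\sup_I|P|$ for a
polynomial $P$ of degree at most $M$ on an interval $I$. Apply it to the
Taylor polynomial once for each derivative. Since $M^2/\ell\le C/\delta$,
\begin{equation}\label{eq:markov}
 |D^\beta f(x)|\le C\delta^{-|\beta|}(A+\sqrt\lambda\norm\varphi_2).
\end{equation}
If $A\le\sqrt\lambda\norm\varphi_2$, we are done. Otherwise
\eqref{eq:markov} gives $|\nabla f|\le CA/\delta$ on $\Omega$. For small
$c_1$, we then have $|f|\ge A/2$ on a partition cube that contains a maximum
point of $|f|$. Hence $A\le C\delta^{-d/2}\norm f_n$, which we insert
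in~\eqref{eq:markov}.
\end{proof}

For $y\in\RR^n$ and $q\in L^2(\RR^d)$, let $\varphi[y,q]$ be the solution
$\varphi$ of
\begin{equation}\label{eq:geq}
 B(\varphi,\chi)=\ip y{S\chi}_n+\sqrt\lambda\ip q\chi
 \qquad(\chi\in L^2(\RR^d)).
\end{equation}
It depends linearly and continuously on $(y,q)$.

\begin{lemma}[Exponential weights]\label{lem:gweight}
There is a constant $0<c_2\le1$ with the following property. Let
$x\in\Omega$, $t\in\RR^d$ with $|t|\le c_2/\ell$, and
$w(z)=e^{t\cdot(z-x)}$. If $q$ has compact support and
$\varphi=\varphi[y,q]$, then on $\Ev$
\[
 |D^\alpha S\varphi(x)|\le C\delta^{-d/2-m}(\norm{wy}_n+\norm{wq}_2).
\]
\end{lemma}
\begin{proof}
Put $a=h^2t/4$ and $\kappa=e^{h^2|t|^2/8}$, so that $1\le\kappa^2\le2$.
Define
\[
 W\chi(z)=\kappa\,(w\chi)(z-a),\qquad U\chi(z)=\chi(z+2a).
\]
The identities $e^{t\cdot z}\Phi(z)=\kappa\Phi(z-a)$ and
$e^{t\cdot a}=\kappa^2$ give
\[
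 SW\chi=wS\chi,\qquad \ip\varphi{W\chi}=\kappa^{-2}\ip{UW\varphi}\chi .
\]
Equation~\eqref{eq:geq} says that
$\lambda\varphi=\sqrt\lambda q+n^{-1}\sum_i(y_i-S\varphi(X_i))\Phi(X_i-\cdot)$.
Each term stays in $L^2$ after multiplication by $w$. Hence
$\zeta:=W\varphi\in L^2$, and we may integrate this identity against $W\chi$
for any $\chi\in L^2$. The result is
\begin{equation}\label{eq:gconj}
\begin{split}
 \ip{S\zeta}{S\chi}_n+\lambda\kappa^{-2}\ip{U\zeta}\chi
 &=\ip{wy}{S\chi}_n+\sqrt\lambda\,\kappa^{-2}\ip{UWq}\chi\\
 &\le(\norm{wy}_n+\norm{wq}_2)\norm\chi_B .
\end{split}
\end{equation}

Write $\zeta=\zeta_1+\zeta_2$, where $\zeta_1$ carries the frequencies
$|\omega|\le K\sqrt L/h$ and $\zeta_2$ carries the rest. If $\eta\in L^2$ has
only frequencies of the second kind, Cauchy--Schwarz gives
\[
 \norm{S\eta}_\infty\le Ce^{-K^2L/16}\norm\eta_2
 \le\tfrac18\sqrt\lambda\norm\eta_2
\]
for a large enough constant $K\ge1$. Set $c_2=1/K$. On the low frequencies,
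the multiplier $e^{2ia\cdot\omega}$ of $U$ is within
$2|a||\omega|\le1/2$ of $1$. The test function $\chi=\zeta_1+U\zeta_2$
therefore satisfies
\[
 \norm\chi_2=\norm\zeta_2,\qquad
 \ip{U\zeta}\chi\ge\tfrac12\norm\zeta_2^2,\qquad
 \norm{S\chi-S\zeta}_\infty\le\tfrac14\sqrt\lambda\norm\zeta_2 .
\]
For this $\chi$, the left side of~\eqref{eq:gconj} is at least
$\norm\zeta_B^2/8$, and $\norm\chi_B\le2\norm\zeta_B$. Thus
$\norm\zeta_B\le16(\norm{wy}_n+\norm{wq}_2)$. Finally, apply the Leibniz rule
and Lemma~\ref{lem:geval} to $S\varphi=w^{-1}S\zeta$, noting that $w(x)=1$
and $|t|\le1/\delta$.
\end{proof}

\subsection{Bias and noise}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Extend $f^\ast$ and multiply by a fixed smooth cutoff. This gives a
compactly supported extension $f_0$ with
$\norm{f_0}_{B^s_{\infty,\infty}(\RR^d)}\le CF$. Fix a real even
$\vartheta\in C_c^\infty(\RR^d)$ equal to $1$ near $0$, and define $g$ by
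$\widehat g(\omega)=\vartheta(h\omega)\widehat{f_0}(\omega)$. Only the
Littlewood--Paley blocks of $f_0$ with $2^j\ge c/h$ contribute to $f_0-g$,
so Bernstein's inequality for band-limited functions gives
\[
 \norm{D^\beta(f_0-g)}_\infty
 \le CF\sum_{2^j\ge c/h}2^{-j(s-|\beta|)}\le CFh^{s-|\beta|}
 \qquad(|\beta|\le m).
\]
We have $g=S\varphi_0$, where $\widehat{\varphi_0}=\widehat g/\widehat\Phi$.
The function $\vartheta(\omega)e^{|\omega|^2/8}$ has an integrable inverse
Fourier transform, so $\varphi_0\in L^2$ and
$\norm{\varphi_0}_\infty\le CFh^{-d/2}$. Put $y_i=(f^\ast-g)(X_i)$ and
$q=-\sqrt\lambda\varphi_0$. Both are bounded by $CFh^s$, since
$\sqrt\lambda\le h^{s+d/2}$. By linearity,
\[
 \widehat f^G-g=S\varphi[y,q]+S\varphi[\epsilon,0].
\]

Work on $\Ev$ and fix $x\in\Omega$. Split $y$ and $q$ according to the cubes
$x+\ell(k+[0,1)^d)$, $k\in\mathbb Z^d$. Apply Lemma~\ref{lem:gweight} to the
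$k$th piece with $t=-c_2k/(\ell|k|)$, or with $t=0$ if $k=0$. On that cube
$w\le Ce^{-c_2|k|}$. Summing over $k$ gives
\[
 |D^\alpha S\varphi[y,q](x)|
 \le C\delta^{-d/2-m}\ell^{d/2}Fh^s=CFh^{s-m}L^{d+3m/2}.
\]

Next put $V=D^\alpha S\varphi[\epsilon,0]$, and let $\gamma_x$ represent
$\chi\mapsto D^\alpha S\chi(x)$ in the inner product $B$. Then
$V(x)=\ip\epsilon{S\gamma_x}_n$. By Lemma~\ref{lem:geval}, $V(x)$ has
conditional variance proxy
$\sigma^2\norm{\gamma_x}_B^2/n\le C\sigma^2\delta^{-d-2m}/n$. Since
$\norm{\varphi[\epsilon,0]}_B\le\norm\epsilon_n$, the same lemma gives
$|\nabla V|\le C\delta^{-d/2-m-1}\norm\epsilon_n$ on $\Omega$. Take a
$(\delta/\sqrt n)$-net of $\Omega$ with at most $e^{CL}$ points. On the net,
use (F3) and Jensen's inequality as for $T_\ast$; between its points, use
the gradient bound. We obtain
\[
 \EE\bigl[\sup_\Omega|V|^2\bigm| X\bigr]
 \le\frac{C\sigma^2L}{n\delta^{d+2m}}
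 =C\sigma^2h^{2(s-m)}L^{3d/2+3m+1}.
\]
These estimates give the stated bound on $\Ev$. For every design,
$\norm{D^\alpha\widehat f^G}_\infty\le\norm{D^\alpha\Phi}_2\norm{\varphi_Y}_2
\le Ch^{-m}\lambda^{-1/2}\norm Y_n$. So $\Ev^c$ contributes at most
$C(F^2+\sigma^2)h^{-2m}\lambda^{-1}\PP(\Ev^c)$, which decays faster than any
power of $n$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Agmon} S.~Agmon.
\emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic
Equations}. Princeton University Press, 1982.

\bibitem{CC} X.~Chen and T.~M. Christensen.
Optimal uniform convergence rates and asymptotic normality for series
estimators under weak dependence and weak conditions.
\emph{J. Econometrics}, 188:447--465, 2015.

\bibitem{CDV} A.~Cohen, I.~Daubechies, and P.~Vial.
Wavelets on the interval and fast wavelet transforms.
\emph{Appl. Comput. Harmon. Anal.}, 1:54--81, 1993.

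\bibitem{CT} J.-M. Combes and L.~Thomas.
Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger
operators. \emph{Comm. Math. Phys.}, 34:251--270, 1973.

\bibitem{DL} P.~Dommel and R.~Lakshmanan.
Uniform convergence for Gaussian kernel ridge regression.
arXiv:2508.11274, 2025.

\bibitem{DDW} J.~Douglas, Jr., T.~Dupont, and L.~Wahlbin.
Optimal $L_\infty$ error estimates for Galerkin approximations to solutions
of two-point boundary value problems.
\emph{Math. Comp.}, 29:475--483, 1975.

\bibitem{FS} S.~Fischer and I.~Steinwart.
Sobolev norm learning rates for regularized least-squares algorithms.
\emph{J. Mach. Learn. Res.}, 21(205):1--38, 2020.

\bibitem{GN} E.~Gin\'e and R.~Nickl.
\emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}.
Cambridge University Press, 2016.

\bibitem{HS} T.~Hamm and I.~Steinwart.
Adaptive learning rates for support vector machines working on data with
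low intrinsic dimension. \emph{Ann. Statist.}, 49:3153--3180, 2021.

\bibitem{HL} Y.~Hou and Y.~Li.
Kernel ridge regression over H\"older classes: function and derivative
losses. arXiv:2607.26065, 2026.

\bibitem{Huang} J.~Z. Huang.
Local asymptotics for polynomial spline regression.
\emph{Ann. Statist.}, 31:1600--1635, 2003.

\bibitem{Jaffard} S.~Jaffard.
Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale
et quelques applications.
\emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 7:461--476, 1990.

\bibitem{LiuLi} Z.~Liu and M.~Li.
On the estimation of derivatives using plug-in kernel ridge regression
estimators. \emph{J. Mach. Learn. Res.}, 24(266):1--37, 2023.

\bibitem{Peng} J.~Peng.
Sup-norm convergence rates of nonparametric least squares estimators via
local perturbations. arXiv:2612.09358, 2026.

\bibitem{Stein} E.~M. Stein.
\emph{Singular Integrals and Differentiability Properties of Functions}.
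Princeton University Press, 1970.

\bibitem{Stone80} C.~J. Stone.
Optimal rates of convergence for nonparametric estimators.
\emph{Ann. Statist.}, 8:1348--1360, 1980.

\bibitem{Stone82} C.~J. Stone.
Optimal global rates of convergence for nonparametric regression.
\emph{Ann. Statist.}, 10:1040--1053, 1982.

\bibitem{Sun} Q.~Sun.
Wiener's lemma for infinite matrices.
\emph{Trans. Amer. Math. Soc.}, 359:3099--3123, 2007.

\bibitem{Tessera} R.~Tessera.
Left inverses of matrices with polynomial decay.
\emph{J. Funct. Anal.}, 259:2793--2813, 2010.

\bibitem{TuoZou} R.~Tuo and L.~Zou.
Asymptotic theory for linear functionals of kernel ridge regression.
arXiv:2403.04248, 2024.

\bibitem{Utreras} F.~I. Utreras.
Convergence rates for multivariate smoothing spline functions.
\emph{J. Approx. Theory}, 52:1--27, 1988.

\bibitem{YBP} Y.~Yang, A.~Bhattacharya, and D.~Pati.
Frequentist coverage and sup-norm convergence rate in Gaussian process
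regression. arXiv:1708.04753, 2017.

\bibitem{ZLL} H.~Zhang, Y.~Li, and Q.~Lin.
On the optimality of misspecified spectral algorithms.
\emph{J. Mach. Learn. Res.}, 25(188):1--50, 2024.

\end{thebibliography}

\end{document}
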